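# CALIBRATING LATENT EFFECT CURVES BEYOND THE RECOVERY RATE: MINIMAX BANDS FROM NOISY RANDOMIZED VISITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated randomization gives unbiased but noisy readings of a subject's latent treatment-effect curve. We determine, up to logarithmic factors, how much width a distribution-free simultaneous prediction band must lose when it is calibrated from such readings. There are $m$ calibration subjects with $T\le m$ visits each. The curves are $\beta$-Hölder in $d$ variables, and the errors have an unknown, subject-specific, serially dependent law. With uniformly scattered visits, the minimax excess width stays at the individual recovery rate $T^{-\beta/(2\beta+d)}$ until $\log m$ reaches $T^{d/(4\beta+2d)}$. It then falls at an explicit rate to $T^{-\min(1,2\beta/d)}$, which no number of subjects can improve. For $\beta\ge d/2$, covering a whole nonparametric curve therefore has the same limiting cost as covering one latent scalar. Bands that rank recovery-set scores never pass the recovery rate. We also find the minimax rate over all adaptive visit schedules. A nonadaptive schedule with concentrated visits attains it, and can be polynomially better than uniform scattering. All the bands have finite-sample coverage on the continuous domain.

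## 1 INTRODUCTION

A prediction band for a new subject's effect curve needs a cutoff for the largest standardized error along that curve. In a repeatedly randomized study, this error is not observed for any calibration subject. Each visit supplies only a noisy reading of the curve at one location.

Anonymous (2027) shows that ranking unbiased curve estimates can fail to give latent coverage. That paper restores coverage by enclosing each calibration curve in a recovery set and ranking the resulting upper scores. In its main comparison, the protected bands are about two to five times as wide as bands calibrated on the true curves. It leaves open the honest treatment of interacting surfaces, and direct calibration on a continuous domain.

These findings raise a more basic question. The cutoff is one quantile of a population, so it may be learnable when the individual curves are not. How much of the cost of recovery is unavoidable? Table 1 answers this question for every smoothness and dimension.

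Table 1: Minimax excess width, up to powers of $\log T$. Here $b=\beta/d$, $L=\min\{\log m,T\}$, and $m\ge T$.

| Visit locations | Threshold $L_0$ | $L\le L_0$ | $L\ge L_0$, $b\le 1/2$ | $L\ge L_0$, $b>1/2$ |
|---|---|---|---|---|
| Scattered | $T^{1/(4b+2)}$ | $T^{-b/(2b+1)}$ | $L^{-2b}$ | $T^{-1}(T/L)^{(2b+2)/(4b+1)}$ |
| Designed | $T^{1/(4b+1)}$ | $(TL)^{-b/(2b+1)}$ | $L^{-2b}$ | $T^{-1}(T/L)^{(2b+1)/(4b)}$ |

The first rate in the table is that of estimating one curve in supremum norm (Stone, 1982). Below the threshold, no use of scattered visits improves on it polynomially. Above the threshold, calibration becomes much easier than recovery. For Lipschitz surfaces, recovery to accuracy $\varepsilon$ takes about $\varepsilon^{-4}$ visits per subject, while calibration with enough subjects takes about $\varepsilon^{-1}$.

For conformal prediction, Einbinder et al. (2024) and Alaa et al. (2023) give conditions under which noisy labels or pseudo-outcomes preserve coverage. Zheng et al. (2026) obtain latent coverage from a specified forward model. For discretely observed functional data, minimax theory covers targets such as the mean (Cai and Yuan, 2011; Berger et al., 2023). Botosaru and Powell (2026) identify moments of random coefficients that cannot be recovered individually. These results do not determine the cost of calibrating a supremum.

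The closest rate results concern one latent scalar per subject. Tian et al. (2017) and Vinayak et al. (2019) estimate a binomial mixing distribution in Wasserstein distance at rates $1/T$ and $(T\log m)^{-1/2}$. Those rates are the formal limit of Table 1 as $b\to\infty$. The thresholds, the change at $\beta=d/2$, and the effect of visit placement have no scalar counterpart.

Our proofs draw on several earlier ideas. Polynomial approximation and moment matching for nonsmooth functionals come from Lepski et al. (1999) and Cai and Low (2011). Related arguments appear in support estimation (Wu and Yang, 2019) and population recovery (Polyanskiy et al., 2017). A union of $N$ events can be approximated through intersections of about $\sqrt N$ of them (Linial and Nisan, 1990; Nisan and Szegedy, 1994). Our hierarchical version is a polynomial analogue of recursive amplitude amplification (Høyer et al., 2003; Aaronson and Ambainis, 2005). The lower bound composes two moment-matched pairs, as in the dual constructions of Sherstov (2013) and Bun and Thaler (2013). The contribution here is to apply the square-root saving at every scale of a smooth curve, control its variance under unknown noise, and prove that the resulting rates are optimal.

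## 2 Targets and methods

### 2.1 Model and inferential target

A subject has a latent effect curve $\tau$ on $\mathcal U=[0,1]^d$. Rules fixed before calibration turn the subject's history into a center $c(u)$ and a scale $s(u)>0$. Put
$$f=(\tau-c)/s,\qquad S=\|f\|_\infty .$$
The band $c\pm qs$ contains the whole curve exactly when $S\le q$.

We assume that $f$ lies in the unit Hölder ball $\mathcal F$ of known smoothness $\beta>0$. Thus its derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ are bounded by one, and those of order $k$ are $(\beta-k)$-Hölder with constant one. Any other known radius can be absorbed into $s$. We assume neither additivity nor finite rank.

Each calibration subject has $T$ further visits. At visit $t$, let $U_t$ be the location, let $Q_t$ be the inverse-propensity weighted label, and set $Z_t=\{Q_t-c(U_t)\}/s(U_t)$. Let $\mathscr G_t$ contain $f$ and everything generated through visit $t$. Under sequential randomization and centered innovations (Anonymous, 2027, Proposition 6),
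$$\mathbb E(Z_t\mid\mathscr G_{t-1},U_t)=f(U_t).\tag{1}$$

A *population* $P$ consists of a law for $f$ on $\mathcal F$ and a response mechanism satisfying (1). The $m$ calibration subjects and the future subject are independent draws from $P$. For a known $\sigma\ge2$, we consider two experiments.

* **Scattered visits.** Given $\mathscr G_{t-1}$, the location $U_t$ is uniform on $\mathcal U$. Also $\mathbb E(Z_t^2\mid\mathscr G_{t-1},U_t)\le\sigma^2$.
* **Designed visits.** The investigator chooses each location using all data observed so far and external randomization. Also $|Z_t|\le\sigma$.

A cutoff $\widehat q$ is *valid* if $\mathbb P(S_{m+1}\le\widehat q)\ge1-\gamma$ in every population. Write $\overline F_P(q)=P(S>q)$. The oracle cutoff is $q_P=\min\{q:\overline F_P(q)\le\gamma\}$.

Fix $\kappa\ge8/\min(\gamma,1-\gamma)$. Call $P$ *regular* if $S$ has a density between $1/\kappa$ and $\kappa$ on $[q_P-1/\kappa,q_P+1/\kappa]$. The minimax excess width, in units of $2s(u)$, is
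$$\mathcal E(m,T)=\inf_{\widehat q\text{ valid}}\ \sup_{P\text{ regular}}\mathbb E_P(\widehat q-q_P)_+ .$$
Subscripts $\mathrm{sc}$ and $\mathrm{de}$ identify the experiment. For designed visits, the infimum also ranges over schedules. Regularity is used only to measure width, and coverage is required without it.

Throughout, $\ell=\log T$. Constants may depend on $\beta,d,\sigma,\gamma,\kappa$, and $T$ exceeds such a constant.

### 2.2 Calibration from signed exceedance statistics

Let $\mathcal Q=\{0,1/T,\dots,1\}$. Consider statistics $G_q$, $q\in\mathcal Q$, computed from one subject's visits. They may be negative or very large. We say that they have *resolution* $\Delta$ if, in every population,
$$\mathbf 1\{S>q+\Delta\}-2/T\le\mathbb E(G_q\mid f)\le\mathbf 1\{S>q-\Delta\}+2/T .\tag{2}$$
They have *tolerance* $\delta\ge1/T$ if their averages $\overline G_q$ over the calibration subjects satisfy
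$$\mathbb P\Big(\max_{q\in\mathcal Q}|\overline G_q-\mathbb EG_q|>\delta\Big)\le1/T\tag{3}$$
in every population. With $\min\varnothing=\infty$, report $c\pm\widehat qs$, where
$$\widehat q=\min\Big[1,\ \Delta+\min\{q\in\mathcal Q:\overline G_q\le\gamma-4\delta\}\Big].\tag{4}$$
Condition (2) concerns only a conditional mean. It can hold at a resolution much finer than the accuracy of any estimate of $S$.

### 2.3 A multiscale statistic for scattered visits

**Coordinates.** Let $\mathcal D_j$ partition $\mathcal U$ into $N_j=4^{jd}$ equal cubes. Given $\varepsilon\in[1/T,1)$, let $J$ be the least integer with $N_J^{-b}\le\varepsilon$. Let $\Pi_J$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on $\mathcal D_J$.

We use a multiwavelet basis $\{\psi_\lambda\}$ of this space, as in Alpert (1993). For $I\in\mathcal D_j$ with $j<J$, consider the piecewise polynomials on the children of $I$ that are orthogonal to the polynomials on $I$. Attach an orthonormal basis of them to $I$. Also attach an orthonormal basis of the global polynomials to the root. Each cube carries boundedly many functions. Scaling and Taylor's theorem give, for $f\in\mathcal F$ and $\lambda$ at level $j=j(\lambda)$,
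$$\|\psi_\lambda\|_\infty\le CN_j^{1/2},\qquad|\langle f,\psi_\lambda\rangle|\le\omega_j:=C_0N_j^{-b-1/2},\qquad\|f-\Pi_Jf\|_\infty\le CN_J^{-b}.\tag{5}$$
Set $x_\lambda=\langle f,\psi_\lambda\rangle/\omega_{j(\lambda)}\in[-1,1]$.

**Smoothing.** Put $k_j=\lceil10N_j^{-b}/\varepsilon\rceil$ and $k'=\lceil C\ell\rceil$ for a large $C$. Let the $\xi_\lambda$ be independent. At level $j$, their density on $[-\pi,\pi]$ is proportional to
$$\left\{\frac{\sin(k_j\xi/2)}{k_j\sin(\xi/2)}\right\}^{2k'}.\tag{6}$$
For coordinates $x_\lambda\in[-2,2]$, define the auxiliary random curve
$$f^*=\sum_\lambda2\omega_{j(\lambda)}\cos\{\arccos(x_\lambda/2)+\xi_\lambda\}\,\psi_\lambda .$$
For $B\subseteq\mathcal D_J$, put
$$P_{B,q}(x)=\mathbb P_\xi\Big(\sup_I|f^*|>q\text{ for every }I\in B\Big).$$
This is a known polynomial in the coordinates attached to ancestors of $B$.

**Inclusion–exclusion.** Lemma 1 gives coefficients $c_B$ for which $\sum_Bc_B\prod_{I\in B}y_I$ approximates $\max_Iy_I$ on binary inputs. Every set $B$ that it uses has at most $C\ell^2\sqrt{N_j}$ ancestors at level $j$, simultaneously for all $j$.

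**Unbiased evaluation.** Put $W_{t\lambda}=Z_t\psi_\lambda(U_t)/\omega_{j(\lambda)}$. For a polynomial $P$ of degree at most $T$, form $\widetilde P$ by replacing each monomial $x_{\lambda_1}\cdots x_{\lambda_k}$ with the average of $W_{t_1\lambda_1}\cdots W_{t_k\lambda_k}$ over distinct visits $t_1,\dots,t_k$. The statistic is
$$G_q=\sum_Bc_B\widetilde P_{B,q}.\tag{7}$$

### 2.4 Concentrated visits

When locations can be chosen, each subject is assigned a single term of (7). Draw $B$ with probability $|c_B|/\|c\|_1$, where $\|c\|_1=\sum_B|c_B|$. Let $E_j$ be the union of the level-$j$ ancestors of $B$. Draw the subject's locations independently from the density
$$w=J^{-1}\sum_{j<J}\mathbf 1_{E_j}/|E_j| .$$
Form $\widetilde P_{B,q}$ from $W_{t\lambda}/w(U_t)$, and use
$$G_q=\|c\|_1\operatorname{sign}(c_B)\widetilde P_{B,q}.\tag{8}$$

Statistics (7) and (8) are used when $L\ge L_0$. For smaller $L$, Appendix A.4 uses ordinary curve recovery, either on the whole domain or on a random collection of windows.

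## 3 Coverage and width guarantees

Let $r_{\rm sc}(m,T)$ and $r_{\rm de}(m,T)$ be the rates in the two rows of Table 1. The appendices contain the complete proofs of the next two theorems.

**Theorem 1 (Scattered visits).** *There is a constant $C$ such that, for all $m\ge T\ge C$,*
$$C^{-1}\ell^{-2}\,r_{\rm sc}(m,T)\le\mathcal E_{\rm sc}(m,T)\le\ell^{C}\,r_{\rm sc}(m,T).$$
*The lower bound holds even if the labels are known to be conditionally independent signs. For $m\le e^T$, it also holds if the errors $Z_t-f(U_t)$ are known to be independent $N(0,1)$ variables.*

**Theorem 2 (Designed visits).** *There is a constant $C$ such that, for all $m\ge T\ge C$,*
$$C^{-1}\ell^{-2}\,r_{\rm de}(m,T)\le\mathcal E_{\rm de}(m,T)\le\ell^{C}\,r_{\rm de}(m,T).$$
*The lower bound applies to every adaptive schedule. The upper bound is attained by a schedule drawn before any outcome is observed.*

A degree count explains the change at $b=1/2$. Up to logarithms, each term of (7) uses $\sqrt{N_j}$ coordinates at level $j$, and each coordinate needs degree $N_j^{-b}/\varepsilon$. The total degree is therefore about $\varepsilon^{-1}\sum_jN_j^{1/2-b}$, and it must not exceed $T$. When $b>1/2$, the coarsest level dominates.

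Both upper bounds use the following calibration result.

**Proposition 1 (Signed calibration).** *Under (2) and (3), the cutoff (4) is valid. If $P$ is regular and $\delta\le1/(7\kappa^2)$, then $\mathbb E(\widehat q-q_P)_+\le2\Delta+C\delta$.*

*Proof.* Work on the event that all deviations in (3) are at most $\delta$. If $\widehat q<1$, then $\widehat q=q+\Delta$ for some $q$ with $\mathbb EG_q\le\gamma-3\delta$. By (2), $\overline F_P(\widehat q)\le\gamma-1/T$. If $\widehat q=1$, then $\overline F_P(\widehat q)=0$. The complementary event has probability at most $1/T$, so $\mathbb E\overline F_P(\widehat q)\le\gamma$.

For regular $P$, let $q$ be the least multiple of $1/T$ that is at least $q_P+\Delta+7\kappa\delta$. If $q\le1$, then (2) gives $\mathbb EG_q\le\gamma-5\delta$. Hence $\widehat q\le q+\Delta$ on the same event. This inequality is trivial if $q>1$. The complementary event contributes at most $1/T$ to the expectation. □

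### 3.1 Limits of identification and of recovery sets

Taking $L=T$ in the theorems gives the cost that remains with arbitrarily many subjects.

**Corollary 1 (Identification limit).** *For all $m\ge e^T$, both minimax risks equal $T^{-\min(1,2\beta/d)}$ up to powers of $\log T$.*

The two populations that prove this lower bound generate exactly the same law of the observations.

The construction in Theorem 2 of Anonymous (2027) has a different limit. Call a procedure a *recovery-set rule* if it has the following form. A fixed map assigns each subject a score $R$, with $P(R<S)\le\eta_{\rm rec}$ in every population. The cutoff $q^+$ is the $\lceil(m+1)(1-\gamma_{\rm rk})\rceil$th smallest calibration score, where $\gamma_{\rm rk}+\eta_{\rm rec}\le\gamma$.

**Corollary 2 (Recovery barrier).** *With scattered visits, every recovery-set rule satisfies*
$$\sup_{P\text{ regular}}\mathbb E(q^+-q_P)_+\ge C^{-1}\ell^{-2}\,T^{-\beta/(2\beta+d)}\qquad\text{for every }m\ge T.$$

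The proof is in Appendix B.4. It covers every choice of dictionary, recovery radius, and error budget.

## 4 Examples

We suppress logarithmic factors in this section.

For Lipschitz curves, $b=1$. Scattered visits give excess width $T^{-1/3}$ until $L=T^{1/6}$, and $T^{-1/5}L^{-4/5}$ afterwards. Designed visits give $(TL)^{-1/3}$ until $L=T^{1/5}$, and $T^{-1/4}L^{-3/4}$ afterwards. Design brings a polynomial gain whenever $L=T^a$ with $0<a<1$.

For Lipschitz surfaces in a covariate and time, with unrestricted interaction, $b=1/2$. The two rates are $\min\{T^{-1/4},L^{-1}\}$ and $\min\{(TL)^{-1/4},L^{-1}\}$. Both reach $1/T$, while recovery-set rules with scattered visits stay at $T^{-1/4}$.

## 5 Discussion

When $m$ is polynomial in $T$, every valid procedure pays the recovery rate up to logarithms. Neither known Gaussian noise with scattered visits nor adaptive scheduling with bounded labels removes this cost. This agrees with the finding of Anonymous (2027) that the number of recovery visits matters more than the recovery rule. With enough subjects, however, the same visits determine the cutoff far more precisely than they determine any curve.

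The results have limits. Polynomial gains require $\log m$ to be a power of $T$, and (7) has exponentially many terms. The constructions establish what is attainable and are not proposed for small trials. We have not determined the exact logarithmic factors. Optimality concerns the cutoff for a given center and scale, with known smoothness. Coverage is marginal and uses independent subjects.

## A Upper-bound details

Set $\theta=3/2$ for scattered visits and $\theta=1$ for designed visits. Write $r$ for the corresponding rate in Table 1. Then $L_0=T^{1/(4b+2\theta-1)}$. For $L\ge L_0$, define
$$N_*=\begin{cases}L^2,&b\le1/2,\\(T/L)^{1/(2b+\theta-1)},&b>1/2.\end{cases}$$
Direct substitution gives
$$r=\frac{N_*^{1/2-b}}{L},\qquad1\le N_*\le L^2,\qquad N_*^{2b+\theta-1}\ge\frac TL,\qquad\max\{T^{-1},L^{-2b}\}\le r\le L_0^{-2b}.\tag{9}$$

We also need a growth bound. If a polynomial $P$ of degree at most $n$ satisfies $|P|\le1$ on $[-2,2]$, then
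$$|P(z)|\le e^{n|\operatorname{Im}z|}\qquad(|z|\le3/2).\tag{10}$$
Indeed, Bernstein's classical estimate gives $|P(2\cos w)|\le e^{n|\operatorname{Im}w|}$, and the derivative of $\arccos(z/2)$ has modulus less than one on this disc.

### A.1 Hierarchical inclusion–exclusion

**Lemma 1.** *Let $J\ge1$ and $M=\lceil8Jd\ell\rceil$. There is a polynomial $\Phi(y)=\sum_{\varnothing\ne B\subseteq\mathcal D_J}c_B\prod_{I\in B}y_I$ with the following properties.*

1. *$|\Phi(y)-\max_Iy_I|\le1/T$ for every binary vector $y$.*
2. *If $c_B\ne0$, then the cubes of $B$ lie in at most $M\sqrt{N_j}$ cubes of $\mathcal D_j$, for every $j\le J$.*
3. *$\|c\|_1\le8^{M\sqrt{N_J}}$.*

*Proof.* Split one coordinate at a time into four equal parts. This gives a four-ary tree of depth $H=Jd$, with $\mathcal D_j$ at depth $jd$. Put $\eta=1/(2H)$. Assign the value $g_I=\eta y_I$ to each leaf. At an internal vertex $v$, let $a$ be the average of its children's values and set
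$$g_v=4(1-\eta)a(1-a).$$
All values lie in $[0,1-\eta]$, and $g_v=0$ if every leaf below $v$ is zero.

Suppose $v$ has height $k$ and some leaf below it has $y_I=1$. We claim that $g_v\ge p_k:=\eta(1-\eta)^{2k}$. This holds for $k=0$. For $k\ge1$, induction gives $a\in[p_{k-1}/4,1-\eta]$. By concavity, it suffices to check the endpoints. Their values are
$$(1-\eta)p_{k-1}(1-p_{k-1}/4)\ge p_k\qquad\text{and}\qquad4\eta(1-\eta)^2\ge p_k .$$
Hence $g_{\rm root}\ge p_H\ge1/(8H)$ whenever $y\ne0$.

Let $\Phi$ be $1-(1-g_{\rm root})^M$, reduced using $y_I^2=y_I$. Property 1 follows. Before reduction, $\Phi$ has degree at most $M2^{jd}=M\sqrt{N_j}$ in the values at depth $jd$. Each such value involves only the leaves below it. This proves property 2.

If the children's polynomials have coefficient $\ell_1$ norms at most $K\ge1$, their parent's norm is at most $8K^2$. The root therefore has norm at most $8^{2^H-1}$. Reduction cannot increase this norm, and property 3 follows. □

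### A.2 Unbiased evaluation under serial dependence

**Lemma 2.** *Let $W_1,\dots,W_T$ be adapted random vectors with*
$$\mathbb E(W_t\mid\mathscr G_{t-1})=x,\qquad\operatorname{Cov}(W_t\mid\mathscr G_{t-1})\preceq\operatorname{diag}(v_\lambda).$$
*Here $x\in[-1,1]^p$ is $\mathscr G_0$-measurable and $v$ is fixed. Suppose $|P|\le1$ on $[-2,2]^p$, the degree of $P$ in coordinate $\lambda$ is at most $n_\lambda$, and $\sum_\lambda n_\lambda\le T$. Put $V_\lambda=44n_\lambda^2v_\lambda/T$. Then*
$$\mathbb E(\widetilde P\mid\mathscr G_0)=P(x),\qquad\log\mathbb E(\widetilde P^2\mid\mathscr G_0)\le\sum_\lambda\min\{V_\lambda,\ n_\lambda\log(1+V_\lambda)\}.$$

*Proof.* Condition on $\mathscr G_0$. The statistic $\widetilde P$ is the unique symmetric function of $W_1,\dots,W_T$ that is affine in each argument and equals $P$ on the diagonal. Put $\zeta_t=W_t-x$ and $(T)_k=T!/(T-k)!$. Taylor's formula and uniqueness give
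$$\widetilde P=\sum_{K\subseteq\{1,\dots,T\}}\frac{D^{|K|}P(x)[\zeta_t:t\in K]}{(T)_{|K|}}.$$
Each term with $K\ne\varnothing$ has mean zero, by conditioning just before its last visit. This proves unbiasedness.

Replace $\zeta_T,\zeta_{T-1},\dots,\zeta_1$, in that order, by independent $N(0,\operatorname{diag}v)$ vectors. At step $t$, the expression has the form $F_0+F_1^\top\zeta_t$. The coefficients depend only on earlier visits and on the Gaussian vectors already inserted. The covariance assumption shows that this step cannot decrease the second moment.

After all replacements, the terms are orthogonal. In multi-index notation,
$$\mathbb E\widetilde P^2\le\sum_\alpha\frac{\{\partial^\alpha P(x)\}^2v^\alpha}{\alpha!\,(T)_{|\alpha|}}.$$

For one variable and $1\le k\le n$, apply (10) and Cauchy's estimate with radius $k/(2n)$. This gives $|P^{(k)}(x)|\le(4n)^k$ on $[-1,1]$. Applying this bound to one coordinate at a time gives $|\partial^\alpha P(x)|\le\prod_\lambda(4n_\lambda)^{\alpha_\lambda}$. Since $(T)_k\ge(T/e)^k$ and $16e<44$,
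$$\mathbb E\widetilde P^2\le\prod_\lambda\sum_{k\le n_\lambda}\frac{V_\lambda^k}{k!}\le\prod_\lambda\min\{e^{V_\lambda},(1+V_\lambda)^{n_\lambda}\}.\qquad\square$$

### A.3 Resolution and second moment

Define
$$\Gamma(\varepsilon)=\varepsilon^{-1/(2b)}+\max_{1\le N\le\varepsilon^{-1/b}}\min\left\{\frac{N^\theta}{T\varepsilon^2},\ \frac{N^{1/2-b}}{\varepsilon}\right\}.$$

**Lemma 3.** *Suppose $\varepsilon<1$ and $C\ell^4\max\{\varepsilon^{-1},\varepsilon^{-1/(2b)}\}\le T$, for a sufficiently large $C$. Then (7) and (8) are well defined and have resolution $C\ell\varepsilon$. In their respective experiments, $\log\mathbb EG_q^2\le C\ell^9\Gamma(\varepsilon)$.*

*Proof.* We have $J\le C\ell$, $M\le C\ell^2$, and $N_J\le4^d\varepsilon^{-1/b}$. Also $N_j<\varepsilon^{-1/b}$ for $j<J$.

*Degree.* The density (6) is an even trigonometric polynomial of degree at most
$$n_j:=k'k_j\le C\ell N_j^{-b}/\varepsilon .$$
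Convolving it with a bounded even function gives a cosine polynomial of degree at most $n_j$. Apply this in each coordinate. It follows that $P_{B,q}$ is a polynomial of degree at most $n_j$ in each level-$j$ coordinate. It takes values in $[0,1]$ when all coordinates lie in $[-2,2]$.

By Lemma 1, it involves at most $CM\sqrt{N_j}$ coordinates at level $j$. Its total degree is therefore at most
$$\sum_{j<J}CM\sqrt{N_j}\,n_j\le C\ell^4\max\{\varepsilon^{-1},\varepsilon^{-1/(2b)}\}\le T.$$

*Covariance.* In both experiments, (1) shows that the vectors used to form $\widetilde P_{B,q}$ have conditional mean $x$. Given coefficients $a_\lambda$ on the coordinates involved, put $h_j=\sum_{j(\lambda)=j}a_\lambda\psi_\lambda/\omega_j$.

For scattered visits, the corresponding linear combination has conditional second moment at most $\sigma^2\sum_j\|h_j\|_2^2$, by orthogonality. We may thus take $v_j=\sigma^2/\omega_j^2$.

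For designed visits, condition on $B$. Each $h_j$ is supported on $E_j$, and $|E_j|\le M/\sqrt{N_j}$. The second moment is at most
$$\sigma^2\int\frac{(\sum_jh_j)^2}{w}\le\sigma^2J\sum_j\int\frac{h_j^2}{w}\le\sigma^2J^2\sum_j|E_j|\,\|h_j\|_2^2 .$$
We may thus take $v_j=\sigma^2J^2M/(\omega_j^2\sqrt{N_j})$.

*Second moment.* In both cases, $V_\lambda\le C\ell^6N_j^{\theta-1/2}/(T\varepsilon^2)$ at level $j$, and $\log(1+V_\lambda)\le C\ell$. Lemma 2 yields
$$\log\mathbb E\widetilde P_{B,q}^2\le C\ell^8\sum_{j<J}\min\left\{\frac{N_j^\theta}{T\varepsilon^2},\frac{N_j^{1/2-b}}{\varepsilon}\right\}.$$
For both statistics, $\mathbb EG_q^2\le\|c\|_1^2\max_B\mathbb E\widetilde P_{B,q}^2$. Lemma 1 gives $\log\|c\|_1\le C\ell^2\varepsilon^{-1/(2b)}$. This proves the stated bound.

*Resolution.* The ratio in (6) is at least $0.95$ when $|\xi|\le1/k_j$. Its absolute value is at most $\pi/10$ when $\varepsilon N_j^b\le|\xi|\le\pi$. Hence
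$$\mathbb P(|\xi_\lambda|>\varepsilon N_j^b)\le\pi k_je^{-2k'}.$$
There are at most $CT^{1/b}$ coordinates, and $k_j\le11T$. With a large enough constant in $k'$, all these deviations are excluded with probability at least $1-1/T$. On that event, (5) gives $\|f^*-f\|_\infty\le C(J+1)\varepsilon$.

By Lemma 2, $\mathbb E(G_q\mid f)=\mathbb E_\xi\Phi(y)$, where $y_I=\mathbf 1\{\sup_I|f^*|>q\}$. By Lemma 1, this is within $1/T$ of $\mathbb P_\xi(\|f^*\|_\infty>q)$. Inequality (2) follows. □

### A.4 Proofs of the upper bounds

**Both experiments, $L\ge L_0$.** We first show that $\Gamma(r)\le2L$. By (9), $r^{-1/(2b)}\le L$. If $b\le1/2$, then $N^{1/2-b}/r\le r^{-1/(2b)}$ throughout the range of the maximum. If $b>1/2$, the two expressions inside the minimum both equal $L$ at $N=N_*$. One increases in $N$ and the other decreases, so their minimum never exceeds $L$.

By (9), we also have $\max\{r^{-1},r^{-1/(2b)}\}\le T$. Multiplying $\varepsilon$ by $K\ge1$ divides both $\Gamma(\varepsilon)$ and $\max\{\varepsilon^{-1},\varepsilon^{-1/(2b)}\}$ by at least $K^{\min(1,1/(2b))}$.

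Take $\varepsilon=\ell^{C'}r$ with $C'$ large. Then $\varepsilon<1$ for large $T$, Lemma 3 applies, and $\mathbb EG_q^2\le e^{L/2}$. Since $m\ge e^L$ and $L\ge L_0$,
$$\mathbb EG_q^2\le m/(2T^4).\tag{11}$$
Chebyshev's inequality and a union bound give tolerance $\delta=1/T$. Proposition 1 completes this case.

**A recovery estimate.** Suppose $T'\ge C\ell$ visits are uniform on a cube $I\in\mathcal D_j$. Let $J'\ge j$ satisfy $N_{J'}\le CT^2$. On each level-$J'$ subcube, use a polynomial basis that is orthonormal for the uniform law on $I$. These functions are bounded by $C\sqrt{N_{J'}/N_j}$.

Estimate the coefficient of each basis function $\phi$ by the median of $\lceil C\ell\rceil$ consecutive block averages of $Z_t\phi(U_t)$. Given the past, each average has error greater than $C\sqrt{\ell/T'}$ with probability at most $1/4$, by Chebyshev's inequality. The Azuma–Hoeffding inequality controls the median. After a union bound, the resulting curve satisfies
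$$\sup_I|\widetilde f-f|\le CN_{J'}^{-b}+C\sqrt{\frac{\ell N_{J'}}{N_jT'}}\tag{12}$$
with probability at least $1-T^{-4}$, conditionally on $f$.

**Scattered visits, $L\le L_0$.** Apply (12) with $I=\mathcal U$, $T'=T$, and $N_{J'}\asymp T^{1/(2b+1)}$. The statistics $G_q=\mathbf 1\{\|\widetilde f\|_\infty>q\}$ have resolution $C\sqrt\ell\,T^{-b/(2b+1)}$. Since $m\ge T$, Hoeffding's inequality gives tolerance $C\sqrt{\ell/T}$. Apply Proposition 1.

**Designed visits, $L\le L_0$.** If $L\le\ell^4$, the preceding procedure already has the required rate up to logarithms. Otherwise, take the largest $j\ge1$ with $\sqrt{N_j}\le L/\ell^3$. Apply Lemma 1 with leaves $\mathcal D_j$. Every set that it uses has at most $K=M\sqrt{N_j}$ cubes, where $K\le CL/\ell$. Also $\log\|c\|_1\le CL/\ell$.

For each subject, draw $B$ with probability $|c_B|/\|c\|_1$. Place $T'=\lfloor T/K\rfloor$ uniform visits in each cube of $B$. Round every label independently to $\pm\sigma$, preserving its mean. By (1), the rounded label at $u$ equals $\sigma$ with conditional probability $\{1+f(u)/\sigma\}/2$. Given $f$, the rounded records from different cubes are therefore independent, with laws that do not depend on $B$.

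Let $J'$ be the least integer with $N_{J'}\ge(TL)^{1/(2b+1)}$. The condition $L\le L_0$ gives $N_j\le L^2\le N_{J'}$. Also $N_jT'\ge TL/(C\ell^5)$. The error in (12) is thus at most
$$\Delta=C\ell^3(TL)^{-b/(2b+1)}.$$
Using the rounded labels, put
$$y_I=\mathbf 1\Big\{\sup_I|\widetilde f|>q\Big\},\qquad G_q=\|c\|_1\operatorname{sign}(c_B)\prod_{I\in B}y_I .$$
Then $\mathbb E(G_q\mid f)=\mathbb E\{\Phi(y)\mid f\}$, where $y$ comes from a hypothetical experiment that samples every cube independently. In that experiment, (12) holds on all cubes with probability at least $1-1/T$. Hence $G_q$ has resolution $\Delta$.

Finally, $|G_q|\le e^{CL/\ell}$ and $L>\ell^4$, so (11) holds. Proposition 1 completes the proof. □

## B Lower-bound details

Unless stated otherwise, the labels in this appendix are conditionally independent signs with mean $f(U_t)$. They arise from a randomized trial as follows. Take no history, $c=0$, $s=1$, a fair treatment coin $A_t$, and the outcome $Y_t=(2A_t-1)Z_t/2$. The arm means are $\pm f/2$, so $\tau=f$. The trial record is equivalent to $(U_t,Z_t)$ together with an independent coin. The same embedding applies to Gaussian errors.

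### B.1 Two moment-matched pairs

We use the following duality. Let $\varphi_1$ be bounded and upper semicontinuous, and let $\varphi_0$ be bounded and lower semicontinuous, on a compact interval. Suppose no polynomial $P$ of degree at most $n$ satisfies $\varphi_1\le P\le\varphi_0+a$. Then some probability measures $\mu,\mu'$ have equal moments through order $n$ and satisfy
$$\textstyle\int\varphi_1\,d\mu-\int\varphi_0\,d\mu'\ge a.$$

To see this, apply the minimax theorem of Sion (1958) to $\int(\varphi_1-P)\,d\mu+\int(P-\varphi_0)\,d\mu'$. This expression is affine in both arguments, and upper semicontinuous on the compact set of pairs of measures. Its supremum over measures is at least $a$ for every $P$. Its infimum over $P$ is $-\infty$ unless the moments agree.

**Lemma 4 (Amplitudes).** *Let $\lambda=\log(8T^3)$, $n\ge4\lambda$, and $\rho=1/(128n\lambda)$. There are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $n$ such that*
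$$\nu_0((0,1])\le T^{-3},\qquad\nu_1([\rho,1])\ge1/4 .$$

*Proof.* By duality, it suffices to exclude a polynomial $P$ of degree at most $n$ with
$$\mathbf 1\{x\ge\rho\}\le P(x)\le T^3\mathbf 1\{x>0\}+1/4\qquad(|x|\le1).$$
For such a polynomial, $|4P|\le1$ on $[-1,0]$ and $|4P|\le e^\lambda$ on $[-1,1]$.

Put $z(w)=\lambda(w-1)^2/(4nw)$. This maps $|w|=1$ onto $[-\lambda/n,0]$. On $|w|=2$, it satisfies $|z|\le3/4$ and $|\operatorname{Im}z|\le3\lambda/(8n)$. After rescaling, (10) gives $|4P(z(w))|\le e^{2\lambda}$ on that circle.

Let $w_0=1+1/(4\lambda)$. The three-circles theorem gives
$$\log|4P(z(w_0))|\le2\lambda\log_2w_0<\log4 .$$
But $z(w_0)\in[\rho,1]$, so $4P(z(w_0))\ge4$. This is a contradiction. □

**Lemma 5 (Frequencies).** *Let $N\ge1$ be an integer, let $1/N\le\bar p\le1$, and put $D=\lfloor\sqrt{N\bar p}/6\rfloor$. There are laws $\pi_0,\pi_1$ on $[0,\bar p]$ with equal moments through order $D$ such that*
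$$\pi_0(\{0\})-\int(1-p/4)^N\,d\pi_1(p)\ge1/5 .$$

*Proof.* If $D=0$, use point masses at $0$ and $\bar p$, and note that $1-e^{-1/4}>1/5$.

Otherwise $N\bar p\ge36$. Suppose that $P$ has degree at most $D$ and satisfies $\mathbf 1\{p=0\}\le P(p)\le(1-p/4)^N+1/5$. Its values lie in $[0,6/5]$. Markov's polynomial inequality gives $|P'|\le6D^2/(5\bar p)\le N/30$. Hence $P(4/N)\ge13/15$. This exceeds $e^{-1}+1/5$, a contradiction. Apply duality. □

### B.2 Two populations

Let $N\le T^3/10$ be the $d$th power of an integer. For $k=0,1$, define a law $\Lambda_k$ on $[-1,1]^N$ as follows. Draw $p\sim\pi_k$, and then draw $x_1,\dots,x_N$ independently from $(1-p)\nu_0+p\nu_1$.

Under $\Lambda_0$, the event $\max_jx_j\le0$ has probability at least $\pi_0(\{0\})-1/10$. Under $\Lambda_1$, the event $\max_jx_j<\rho$ has probability at most $\int(1-p/4)^Nd\pi_1$. Consequently,
$$\Lambda_1(\max_jx_j>z)-\Lambda_0(\max_jx_j>z)\ge1/10\qquad(0\le z<\rho).\tag{13}$$

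Given $p$, the mean of a monomial $x^\alpha$ is a polynomial in $p$ of degree at most $\#\{j:\alpha_j>n\}$. Therefore
$$\Lambda_0\text{ and }\Lambda_1\text{ agree on all polynomials of degree less than }(D+1)(n+1).\tag{14}$$

Partition $\mathcal U$ into $N$ equal cubical cells. Fix a smooth nonnegative bump with maximum one and support inside $(0,1)^d$, and let $\phi_j$ be its rescaling to cell $j$. Put
$$f_{a,x}=a+h\sum_jx_j\phi_j,\qquad h=c_1N^{-b},\qquad\epsilon=h\rho .$$
Choose the constant $c_1\le\min(\gamma,1-\gamma)/8$ so small that $f_{a,x}\in\mathcal F$ for all $a\in[h,1/2]$. For these values of $a$,
$$\|f_{a,x}\|_\infty=a+h\max(0,x_1,\dots,x_N).$$

Define the population $P_k$ as a mixture. With probability $1-\epsilon/2$, the curve is a constant drawn uniformly from $[0,1/2]$. With probability $\epsilon/2$, it is $f_{a,x}$, where $x\sim\Lambda_k$ and $a$ is independently uniform on $[q_0-\epsilon/2,q_0]$.

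The second component's probability of $S>q_0$ does not depend on $q_0$. Thus $\overline F_{P_0}(q_0)=\gamma$ is a linear equation in $q_0$. Its solution lies within $\epsilon/2$ of $(1-\gamma)/2$. Use this solution. It keeps $a$ in $[h,1/2]$.

Under either population, $S$ has a density that is at most three everywhere and at least one on $[0,1/2]$. In particular, $P_0$ is regular and $q_{P_0}=q_0$. By (13) and the density bound,
$$\overline F_{P_1}(q)\ge\gamma+\epsilon/20-3(q-q_0)_+\qquad\text{for every }q.\tag{15}$$

Let $\mathsf d$ be the total variation distance between one subject's records under $f_{a,x}$ with $x\sim\Lambda_0$ and with $x\sim\Lambda_1$. Take its supremum over $a\in[h,1/2]$ and, for designed visits, over schedules.

Replace $P_0$ by $P_1$ one subject at a time, treating the other subjects as external randomization. The full calibration laws then differ by at most $m\mathsf d$. Validity under $P_1$ gives $\mathbb E_{P_0}\overline F_{P_1}(\widehat q)\le\gamma+m\mathsf d$. Combining this with (15) yields
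$$\mathcal E(m,T)\ge(\epsilon/20-m\mathsf d)/3 .\tag{16}$$

### B.3 Distances between observed records

**Lemma 6.** *The preceding construction satisfies the following bounds.*

1. *For every schedule, $\mathsf d\le2\exp\{-(D+1)(n+1)+5Th^2\}$. Moreover, $\mathsf d=0$ if $(D+1)(n+1)>T$.*
2. *For scattered visits, $\mathsf d\le2e^{-(D+1)n}$ if $n\ge CTh^2/N$. This also holds with $N(0,1)$ errors.*
3. *For every schedule, $\mathsf d\le\exp\{-(D+1)+2e\bar p(Th^2+1)\}$.*

*Proof.* Let $\mathbb Q$ be the law of the record when $f\equiv a$. The likelihood ratio of $f_{a,x}$ with respect to $\mathbb Q$ is
$$\mathcal L_x=\prod_{t=1}^T\Big\{1+h\zeta_t\sum_jx_j\phi_j(U_t)\Big\},\qquad\zeta_t=\frac{Z_t-a}{1-a^2}.$$
Under $\mathbb Q$, given the past and $U_t$, the variable $\zeta_t$ has mean zero and variance $1/(1-a^2)\le4/3$.

*Part 1.* For complex $z$, write $\mathcal L_{zx}=\sum_{k\le T}z^kH_k(x)$, where $H_k$ is homogeneous of degree $k$. Successive conditioning gives
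$$\mathbb E_{\mathbb Q}|\mathcal L_{zx}|^2\le\exp(4T|z|^2h^2/3).$$
Cauchy's formula on $|z|=e$ then gives $\|H_k(x)\|_{L^2(\mathbb Q)}\le e^{-k+5Th^2}$. By (14), all terms with $k<(D+1)(n+1)$ cancel between the two mixtures. Summing the remaining terms proves both claims.

*Part 2.* Condition on the locations, and let $T_j$ count the visits in cell $j$. Let $M_{kj}$ be the law of that cell's labels when $x_j\sim\nu_k$. Put $\Delta_j=M_{1j}-M_{0j}$.

The cell's likelihood ratios at amplitudes $x$ and $x'$ have inner product $\prod_t(1+w_txx')$. This product has $T_j$ factors, with $0\le w_t\le2h^2$. With Gaussian errors, the inner product is $\exp(xx'\sum_tw_t)$, with the same bound on $w_t$. In both cases, the coefficient of $(xx')^k$ is nonnegative and at most $(2h^2T_j)^k/k!$. Moment matching and the Cauchy–Schwarz inequality give
$$\|\Delta_j\|_1^2\le4\sum_{k>n}\frac{(2h^2T_j)^k}{k!}\le4\exp(-4n+2e^4h^2T_j).\tag{17}$$

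Expand $\bigotimes_j(M_{0j}+p\Delta_j)$ in powers of $p$. All terms of degree at most $D$ cancel between $\pi_0$ and $\pi_1$. Hence
$$\mathsf d\le\sum_{|B|>D}\mathbb E\prod_{j\in B}\|\Delta_j\|_1,$$
where $B$ ranges over sets of cells. The count $\sum_{j\in B}T_j$ is binomial with parameters $T$ and $|B|/N$. Its moment generating function and (17) give
$$\mathsf d\le\sum_{k>D}\big\{2N\exp(-2n+C'Th^2/N)\big\}^k .$$
Since $n\ge4\lambda$, we have $\log(2N)\le n/2$. The expression in braces is therefore at most $e^{-n}$ when $n\ge2C'Th^2/N$. This proves part 2.

*Part 3.* Give each cell a tape of signs that are independent with mean $a+hx_j$, conditionally on $x_j$. Simulate a visit at $u$ in cell $j$ by reading its next sign. Report that sign with probability $\phi_j(u)$, and otherwise report a fresh sign with mean $a$.

Let $y_j\sim\operatorname{Bernoulli}(p)$ indicate whether $x_j$ was drawn from $\nu_1$. Put $R=\lceil h^{-2}\rceil$. Apply (17) with $T_j=R$. The laws of the first $R$ signs given $y_j=0$ and $y_j=1$ differ by at most $Ce^{-2n}\le1/N$. They can thus be written as
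$$(1-1/N)M+M'_{y_j}/N$$
for probability laws $M,M'_0,M'_1$.

Mark each cell independently with probability $1/N$. Generate its first $R$ signs from $M'_{y_j}$ if it is marked, and from $M$ otherwise. Generate later signs from their conditional law given $y_j$ and the first $R$ signs.

This simulation consults $y_j$ only for marked cells and for cells visited more than $R$ times. There are at most $K=K'+\lfloor Th^2\rfloor$ such cells, where $K'\sim\operatorname{Binomial}(N,1/N)$ is independent of $(p,y)$. Given $p$, each newly consulted value is a fresh Bernoulli variable. The record can therefore be generated from $K'$ and $K$ independent $\operatorname{Bernoulli}(p)$ variables, by a rule that does not involve $p$.

Expand $\{\delta_0+p(\delta_1-\delta_0)\}^{\otimes K}$, where $\delta_0,\delta_1$ are point masses. The terms through order $D$ cancel, leaving
$$\mathsf d\le\mathbb E\sum_{k>D}\binom Kk(2\bar p)^k\le e^{-(D+1)}\,\mathbb E(1+2e\bar p)^K\le e^{-(D+1)+2e\bar p(Th^2+1)}.\qquad\square$$

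### B.4 Proofs of the lower bounds

Since $m\ge T$, we have $L\ge\ell$. In each case below, we arrange that
$$\epsilon\ge r/(C\ell^2),\qquad\mathsf d\le e^{-3L},\tag{18}$$
with $\mathsf d=0$ for sign labels when $L=T$. These bounds give $m\mathsf d\le T^{-2}$. Since $r\ge1/T$, inequality (16) then gives $\mathcal E\ge\epsilon/120$, as required. Every choice below has $N\le CT^2\le T^3/10$.

**Both experiments, $L\ge L_0$.** Let $N$ be the least $d$th power that is at least $N_*$. For a large constant $C_1$, take
$$\bar p=1,\qquad n=\lceil C_1(L/\sqrt N+\ell)\rceil .$$
Then $(D+1)n\ge C_1L/6$.

For scattered visits, (9) gives $Th^2/N\le L/\sqrt N$, so part 2 of Lemma 6 applies. For designed visits, (9) gives $Th^2\le L$, and we use part 1. In both cases, $\mathsf d\le e^{-3L}$ when $C_1$ is large. If $L=T$, part 1 gives $\mathsf d=0$ for sign labels.

Since $N\le2^dN_*\le2^dL^2$, we have $n\le C\ell L/\sqrt N$. Therefore
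$$\epsilon=\frac{c_1N^{-b}}{128n\lambda}\ge\frac{N_*^{1/2-b}}{C\ell^2L}=\frac r{C\ell^2}.$$
This proves (18).

**Scattered visits, $L\le L_0$.** Use the preceding construction with $L_0$ in place of $L$. Its rate is $L_0^{-2b}=T^{-b/(2b+1)}$, and its distance is at most $e^{-3L_0}\le e^{-3L}$.

When $m\le e^T$, the two scattered cases use only part 2 of Lemma 6. They therefore also hold with known Gaussian errors. This completes the proof of Theorem 1.

**Designed visits, $L\le L_0$.** For a large constant $C_2\ge1$, let $N$ be the least $d$th power that is at least $C_2^2(TL)^{1/(2b+1)}$. Take
$$\bar p=C_2^2L^2/N,\qquad n=\lceil4\lambda\rceil .$$
The condition $L\le L_0$ ensures that $\bar p\le1$. Moreover,
$$D+1\ge C_2L/6,\qquad\bar p\,Th^2\le C_2^2L^2TN^{-1-2b}\le L .$$
Part 3 of Lemma 6 gives $\mathsf d\le e^{-3L}$ when $C_2$ is large. Also $\epsilon\asymp N^{-b}/\ell^2\asymp r/\ell^2$. This proves (18) and completes the proof of Theorem 2. □

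*Proof of Corollary 2.* Use the scattered-visit populations constructed at $L=L_0$. They satisfy $\mathsf d\le T^{-2}$ and $\epsilon\ge T^{-b/(2b+1)}/(C\ell^2)$. Put $q=q_0+\epsilon/120$. By (15),
$$P_0(R>q)\ge P_1(S>q)-\eta_{\rm rec}-T^{-2}\ge\gamma_{\rm rk}+\epsilon/80 .$$
The event $q^+\le q$ requires that at most $m\gamma_{\rm rk}$ calibration scores exceed $q$. By Hoeffding's inequality, its probability under $P_0$ is at most $\exp\{-2m(\epsilon/80)^2\}$. This is less than $1/2$ for $m\ge T$ and large $T$. Hence $\mathbb E_{P_0}(q^+-q_0)_+\ge\epsilon/240$. □
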